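# A Short Proof of False Discovery Control with Few-Shot Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Significant pattern mining asks for the patterns associated with a binary target, with a guarantee against false discoveries. The FSR algorithm of Pellegrina and Vandin controls the family-wise error rate, for conditional and unconditional testing, by mining only a few datasets with resampled labels. Its analysis relies on several advanced concentration inequalities.

We give a short and elementary proof of both guarantees, with the same thresholds. The advanced inequalities are all replaced by one lemma, which rescales the transactions one at a time and follows from convexity and Hölder's inequality. We prove the unconditional guarantee under an assumption on the null patterns that the original proof uses without stating it. We show that the guarantee is false without an assumption of this kind, and we give a larger threshold that is valid for every distribution.

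## 1 Introduction

*Significant pattern mining* searches a large language of patterns, such as itemsets or subgroups, for those whose presence is associated with a target label. Some patterns look associated by chance, so one usually bounds the *Family-Wise Error Rate* (FWER), the probability that the output contains a false discovery.

Permutation methods [9, 16] do so by estimating a quantile of the largest quality observed under random labels. This typically takes thousands of mining runs. Pellegrina and Vandin [13] showed that it suffices to estimate an *expectation*, for which a few runs are enough. Their main result is that the resulting algorithm, FSR, controls the FWER under both conditional and unconditional testing.

The proof in [13] imports three theorems obtained by the entropy method: a sub-Gaussian bound for functions of independent variables [2, Theorem 6.7], Bousquet's inequality [3], and the lower tail of self-bounding functions [1]. It also imports McDiarmid's inequality [11] and a theorem on binomial medians [6].

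### 1.1 Contributions

First, we prove the main result of [13], with unchanged constants, without invoking any of these five theorems. A single *reweighting lemma* (Lemma 2) reduces each concentration bound to an inequality for one random variable. Beyond Hölder's, Jensen's and Markov's inequalities, we use only two textbook bounds of Hoeffding.

Second, we make the scope of the unconditional guarantee precise. It is printed in [13] for an arbitrary distribution, and in that generality it is false (Proposition 8). Its proof asserts that resampling the labels preserves the expected supremum over the null patterns. We assume only a consequence of that assertion, condition (N) below, so we cover every case in which the original argument applies. For the other distributions we give a corrected threshold (Proposition 9).

Two routine proofs and the results on arbitrary distributions are in the Appendix.

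## 2 Related Works

The closest work is [13], whose analysis is the only one of FSR that we know. We keep its intermediate quantities and its division of the error probability. The factor-two comparison of permuted and independent labels (Lemma 5) and the statements of Lemmas 3 and 6 also come from there.

Concentration of suprema of empirical processes is due to Talagrand [15]. Ledoux [8] introduced the entropy method, with which Bousquet [3] and Klein and Rio [7] obtained sharp constants. Panchenko [12] gave a simple proof by symmetrization, with larger constants than FSR needs.

Passing from one variable to many by induction and Hölder's inequality is the technique of the infimum-convolution inequalities of Maurey [10]. Samson [14] developed it to obtain optimal deviation bounds for suprema. Lemma 2 belongs to this line of work, with a rescaling of one summand in place of an infimum convolution. We are not aware of an earlier statement in this form. The two bounds in Theorem 7 are instances of known inequalities [3, 1], and the increment bounds (6) are the usual ones [3, 7]. Our contribution there is the short derivation.

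Condition (N) is a weak form of the *subset pivotality* of Westfall and Young [16], whose role in pattern mining is discussed in [4, 9].

## 3 Preliminaries

A dataset $\mathcal D$ consists of $m$ transactions $(s_i,\ell_i)$, with features $s_i$ and labels $\ell_i\in\{0,1\}$. Its mean label is $\bar\mu$. Each pattern $P$ of a language $\mathcal L$ has an indicator $f_P(s)\in\{0,1\}$ and a frequency $\mathsf f_P(\mathcal D)=\frac1m\sum_i f_P(s_i)$. We write $I(p)$ for the law of $m$ independent Bernoulli$(p)$ labels.

We use two bounds of Hoeffding [5].

* **(H1)** If $U$ takes values in an interval of length $b$, then $\ln\mathbb E e^{tU}\le t\,\mathbb EU+t^2b^2/8$ for all real $t$.
* **(H2)** If the labels have law $I(\mu)$, then $\Pr(m\,\mathrm{kl}(\bar\mu,\mu)>x)\le2e^{-x}$, where $\mathrm{kl}$ is the binary relative entropy.

We also use Markov's inequality in its usual exponential form. Let $B,b\ge0$ and $C,x>0$. If $\mathbb Ee^{\lambda U}\le C\exp\bigl(\frac{B\lambda^2}{2(1-b\lambda)}\bigr)$ for all $\lambda>0$ with $b\lambda<1$, then

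$$\Pr\bigl(U>\sqrt{2Bx}+bx\bigr)\le Ce^{-x}.\tag{1}$$

For $B>0$, take $1/\lambda=b+\sqrt{B/(2x)}$; this gives (1) even with "$\ge$" inside the probability. The case $B=0$ follows by a limit.

### 3.1 Significant Patterns

Let $\gamma$ be the law of a transaction and $\mu=\Pr_\gamma(\ell=1)$. A pattern is *null* if $\mathbb E_\gamma[f_P(s)(\ell-\mu)]=0$, that is, if $f_P(s)$ and $\ell$ are independent. The null patterns form a set $\mathcal L^\star$, which we may assume nonempty. The FWER of an output $O$ is $\Pr(O\cap\mathcal L^\star\ne\emptyset)$. The observed quality of $P$ is

$$\bar{\mathsf q}_P(\mathcal D)=\frac1m\sum_i f_P(s_i)(\ell_i-\bar\mu).$$

For $\mathcal K\subseteq\mathcal L$, labels $y\in\{0,1\}^m$ and $p\in[0,1]$, define

$$S_{\mathcal K}(y,p)=\sup_{P\in\mathcal K}\sum_i f_P(s_i)(y_i-p),\qquad Z(p)=\mathbb E_{v\sim I(p)}S_{\mathcal L}(v,p).$$

The features are held fixed in $Z(p)$, and $Z(p)\ge0$ because each sum is centered. Suprema over patterns are attained, since they range over finitely many values. As usual we assume they are measurable, which is automatic for countable $\mathcal L$.

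### 3.2 Conditional and Unconditional Testing

In *conditional testing* the features and the number $k=m\bar\mu$ of positive labels are fixed. Under the conditional null distribution, the qualities of the null patterns are jointly distributed as if the label vector were uniform on $B(k)$, the set of binary vectors with $k$ ones.

In *unconditional testing* the transactions are i.i.d. from $\gamma$, and we assume

$$\mathbb E\,S_{\mathcal L^\star}(\ell,\mu)\le\mathbb E\,Z(\mu).\tag{N}$$

This holds whenever the label is independent of the whole family $(f_P(s))_{P\in\mathcal L^\star}$. In that case, replacing the labels by $v\sim I(\mu)$ preserves the left side, and enlarging $\mathcal L^\star$ to $\mathcal L$ can only increase it. These two steps are the ones taken in [13, Appendix A.4].

## 4 Analysis of the FSR Algorithm

We first recall FSR and prove the tools common to both settings. Fix $\delta\in(0,1)$ and an integer $c\ge1$, and put $\tau=\ln(4/\delta)$.

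Given a margin $\varepsilon_T$, FSR sets $\check\mu=\bar\mu-\varepsilon_T$ and $\hat\mu=\bar\mu+\varepsilon_T$, truncated to $[0,1]$. It draws independent label vectors $\xi^1,\dots,\xi^c\sim I(\hat\mu)$ and computes

$$\tilde d=\frac1{cm}\sum_{j=1}^cS_{\mathcal L}(\xi^j,\check\mu),\qquad \hat r=\tilde d+\sqrt{\frac{\tau}{2cm}}.$$

Its output is $O=\{P\in\mathcal L:\bar{\mathsf q}_P(\mathcal D)\ge\varepsilon+\varepsilon_T\mathsf f_P(\mathcal D)\}$.

The conditional version, FSR-C, uses $\varepsilon_T=0$ and

$$\varepsilon=\hat r+\sqrt{\frac{2\omega\tau}m},\qquad\omega=(1-\bar\mu)\min\Bigl\{\bar\mu,\ \sup_{P\in\mathcal L}\mathsf f_P(\mathcal D)\Bigr\}.$$

The unconditional version, FSR-U, has parameters $\nu_T$ and $\nu$, and uses

$$\varepsilon_T=\sqrt{\frac{2\min\{\bar\mu,1/4\}\ln(8/\delta)}m}+\frac{2\ln(8/\delta)}m,$$

$$\hat d=\hat r+\sqrt{\Bigl(\frac{2\nu_T\tau}m\Bigr)^2+\frac{2\hat r\tau}m}+\frac{2\nu_T\tau}m,\qquad
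\varepsilon=\hat d+\sqrt{\frac{2\tau(\nu+2\hat d)}m}+\frac\tau{3m}.\tag{2}$$

(The event $\hat r<0$ is counted as a failure below, so any convention may be used on it.) The following is the main result of [13, Sections 4.1 and 4.2], with (N) made explicit.

**Theorem 1.**

*(a) Under the conditional null distribution, FSR-C has FWER at most $\delta$.*

*(b) Let $\mathcal D$ be an i.i.d. sample satisfying (N). Let $\nu_T\ge\mu(1-\mu)$ and $\nu\ge\nu_T\sup_{P\in\mathcal L^\star}\mathbb E f_P(s)$. With probability at least $1-\delta$,*

$$\sup_{P\in\mathcal L^\star}\frac1m\sum_if_P(s_i)(\ell_i-\mu)<\varepsilon,$$

*and FSR-U reports no null pattern. The parameters may depend on the data, provided their two constraints hold whenever $|\bar\mu-\mu|\le\varepsilon_T$.*

The last sentence covers the choice $\nu=\nu_T=\sup_{|x-\bar\mu|\le\varepsilon_T}x(1-x)$ made in [13].

Our tool bounds an exponential moment by a plain expectation, at the price of rescaling every summand. Let $X_1,\dots,X_n$ be independent. Write $\mathbb E_i$ for integration over $X_i$ alone, and $\mathbb E_{>i}$ for integration over $X_{i+1},\dots,X_n$.

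For each weight vector $w\in[0,\infty)^n$, let $F(w)$ be a bounded function of $X_1,\dots,X_n$. Call $F$ *admissible* if, for each $i$, it is convex in $w_i$ and does not depend on $X_i$ when $w_i=0$. An *increment* of $F$ at $i$ is

$$\Delta=F|_{w_i=1}-F|_{w_i=0},$$

viewed as a function of $X_i$ with all other weights and variables fixed.

**Lemma 2 (Reweighting).** *Let $F$ be admissible, and let $t,a\in\mathbb R$ and $\kappa\ge0$ satisfy $t(\kappa-1)\ge0$. If every increment satisfies $\ln\mathbb E_ie^{t\Delta}\le\kappa t\,\mathbb E_i\Delta+a$, then*

$$\ln\mathbb Ee^{tF(1,\dots,1)}\le t\,\mathbb EF(\kappa,\dots,\kappa)+na.$$

*Proof.* Let $F_i$ be the value of $F$ when the first $i$ weights are $\kappa$ and the others are $1$. Write $F_{i-1}=F^\circ+\Delta$, where $F^\circ$ has $i$-th weight $0$. By convexity, $F_i\ge F^\circ+\kappa\Delta$ if $\kappa\ge1$, and the reverse holds if $\kappa\le1$. In both cases $tF_i\ge tF^\circ+\kappa t\Delta$. Since $F^\circ$ does not depend on $X_i$,

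$$\ln\mathbb E_ie^{tF_{i-1}}\le tF^\circ+\kappa t\,\mathbb E_i\Delta+a\le t\,\mathbb E_iF_i+a.$$

Put $\Phi_i=\mathbb E\ln\mathbb E_{>i}e^{tF_i}$. The map $U\mapsto\ln\mathbb E_{>i}e^U$ is convex by Hölder's inequality, so Jensen's inequality gives

$$\Phi_{i-1}\le a+\mathbb E\ln\mathbb E_{>i}e^{t\mathbb E_iF_i}\le a+\Phi_i.$$

Hence $\Phi_0\le\Phi_n+na$, which is the claim. ∎

The case $\kappa=1$ is the bounded differences method. It controls the error of the resamples (see Appendix A.1).

**Lemma 3.** *Given $\mathcal D$, with probability at least $1-\delta/4$ we have $Z(p)<m\hat r$ for all $p\in[\check\mu,\hat\mu]$.*

### 4.1 FSR for Conditional Testing

Let $p=k/m$, let $u$ be uniform on $B(k)$, and let $v\sim I(p)$. The guarantee for FSR-C follows from this tail bound.

**Theorem 4.** *For every $x>0$, with probability at least $1-2e^{-x}$,*

$$S_{\mathcal L^\star}(u,p)\le\mathbb E\,S_{\mathcal L^\star}(v,p)+\sqrt{2m\omega x}.$$

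Both sides vanish if $p\in\{0,1\}$, so assume $0<p<1$. We need one comparison between $u$ and $v$.

**Lemma 5.** *If $g\ge0$ is nondecreasing in each coordinate, then $\mathbb Eg(u)\le2\,\mathbb Eg(v)$.*

*Proof.* Draw $m$ independent uniform points in $[0,1]$. Let $v$ mark those below $p$, and let $u$ mark the $k$ smallest. The $k$-th smallest value $T$ is independent of $u$, and $v\ge u$ when $T<p$. It therefore suffices to show $\Pr(T<p)\ge1/2$.

The density of $T$ is proportional to $y^{k-1}(1-y)^{m-k}$. So the density of $\ln(T/p)$ is proportional to $e^{\psi(z)}$, where $\psi(z)=kz+(m-k)\ln(1-pe^z)$ for $z<-\ln p$. The derivative $\psi'(z)=k-(m-k)\sum_{j\ge1}p^je^{jz}$ is concave and vanishes at $0$. Thus $\psi'(z)+\psi'(-z)\le0$, and integrating gives $\psi(z)\le\psi(-z)$ for $0<z<-\ln p$. ∎

*Proof of Theorem 4.* For $\lambda>0$, define $\alpha>0$ by $1-p+pe^\alpha=e^{p\lambda}$. Jensen's inequality gives $\alpha\le\lambda$. Hence $d\alpha/d\lambda=e^{p\lambda-\alpha}\ge1-(1-p)\lambda$. Since $\alpha\to0$ as $\lambda\to0$, integrating gives

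$$\lambda-\alpha\le(1-p)\lambda^2/2.\tag{3}$$

For $y\in\mathbb R^m$, let $H(y)=\sup_{P\in\mathcal L^\star}\sum_if_P(s_i)(y_i-\lambda p)$, so that $H(\lambda v)=\lambda S_{\mathcal L^\star}(v,p)$. This function is convex, nondecreasing and $1$-Lipschitz in each coordinate. Therefore $F(w)=H(\alpha w_1v_1,\dots,\alpha w_mv_m)$ is admissible, and its increments have the form $\Delta=\theta v_i$ with a constant $\theta\in[0,\alpha]$. By convexity in $\theta$,

$$\ln\mathbb E_ie^{\Delta}=\ln(1-p+pe^\theta)\le\frac\theta\alpha\,p\lambda=\frac\lambda\alpha\,\mathbb E_i\Delta.$$

Lemma 2 with $t=1$, $\kappa=\lambda/\alpha$ and $a=0$ gives $\ln\mathbb Ee^{H(\alpha v)}\le\mathbb EH(\lambda v)$.

Since $u$ has exactly $k$ ones, every pattern satisfies $(1-p)\sum_if_P(s_i)u_i\le m\omega$. With (3), this gives $H(\lambda u)\le H(\alpha u)+m\omega\lambda^2/2$. By Lemma 5,

$$\mathbb Ee^{H(\lambda u)}\le2e^{m\omega\lambda^2/2}\,\mathbb Ee^{H(\alpha v)}\le2\exp\bigl(\lambda\,\mathbb ES_{\mathcal L^\star}(v,p)+m\omega\lambda^2/2\bigr).$$

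Now apply (1) with $b=0$ and $C=2$. ∎

The argument in [13] applies the bound $\sum_if_P(s_i)v_i\le k$ to independent labels, for which it can fail. We use it only for $u$.

*Proof of Theorem 1(a).* Apply Theorem 4 with $x=\tau$, and Lemma 3. Since $\mathcal L^\star\subseteq\mathcal L$, with probability at least $1-3\delta/4$,

$$m\sup_{P\in\mathcal L^\star}\bar{\mathsf q}_P(\mathcal D)\le Z(\bar\mu)+\sqrt{2m\omega\tau}<m\varepsilon.\qquad∎$$

### 4.2 FSR for Unconditional Testing

The unknown mean label is located by the following consequence of (H2), proved in Appendix A.1.

**Lemma 6.** *With probability at least $1-\delta/4$, we have $|\bar\mu-\mu|\le\varepsilon_T$.*

Write

$$G=S_{\mathcal L^\star}(\ell,\mu),\qquad Z=Z(\mu),\qquad\sigma^2=\mu(1-\mu),\qquad V=m\sigma^2\sup_{P\in\mathcal L^\star}\mathbb Ef_P(s).$$

We need an upper tail for $G$ and a lower tail for $Z$. They are the cases $t>0$ and $t<0$ of Lemma 2, and neither requires (N).

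**Theorem 7.** *Each of the following holds with probability at least $1-\delta/4$:*

$$G\le\mathbb EG+\sqrt{2\tau(V+2\,\mathbb EG)}+\tau/3,\tag{4}$$

$$Z\ge\mathbb EZ-\sqrt{2\tau\sigma^2\,\mathbb EZ}.\tag{5}$$

*Proof.* Assume $\sigma>0$, since otherwise $G=Z=0$. Let

$$S_{\mathcal K}^w(y)=\sup_{P\in\mathcal K}\sum_jw_jf_P(s_j)(y_j-\mu).$$

This is convex and positively homogeneous in $w$. Let $Q$ attain the supremum when $w_i=0$, chosen without reference to $(s_i,y_i)$. Raising $w_i$ from $0$ to $1$ changes the supremum by an amount between

$$f_Q(s_i)(y_i-\mu)\qquad\text{and}\qquad(y_i-\mu)_+.\tag{6}$$

*Upper tail.* Take $X_i=(s_i,\ell_i)$ and $F(w)=S^w_{\mathcal L^\star}(\ell)$. By (6), an increment satisfies $-1\le h\le\Delta\le1$, where $h=f_Q(s_i)(\ell_i-\mu)$. Because $Q$ is null, $\mathbb E_ih=0$ and $\mathbb E_ih^2\le V/m$. Moreover $\Delta^2-h^2=(\Delta-h)(\Delta+h)\le2(\Delta-h)$, so

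$$\mathbb E_i\Delta^2\le V/m+2\,\mathbb E_i\Delta.$$

For $0<\lambda<3$, put $\phi=\frac{\lambda^2}{2(1-\lambda/3)}$. The exponential series and $j!\ge2\cdot3^{j-2}$ give $e^{\lambda\Delta}\le1+\lambda\Delta+\phi\Delta^2$. Hence

$$\ln\mathbb E_ie^{\lambda\Delta}\le(\lambda+2\phi)\,\mathbb E_i\Delta+\phi V/m.$$

Lemma 2 with $t=\lambda$ and $\kappa=1+2\phi/\lambda$ gives $\ln\mathbb Ee^{\lambda G}\le\lambda\,\mathbb EG+\phi\,(V+2\,\mathbb EG)$. Now (4) follows from (1) with $b=1/3$.

*Lower tail.* Take $X_i=s_i$ and $F(w)=\mathbb E_{v\sim I(\mu)}S^w_{\mathcal L}(v)$. Averaging (6) over $v$ gives $0\le\Delta\le\sigma^2$. For $\lambda>0$, put

$$\kappa=\frac{1-e^{-\lambda\sigma^2}}{\lambda\sigma^2},\qquad\text{so that}\qquad\max\{0,\,1-\lambda\sigma^2/2\}\le\kappa\le1.$$

Convexity on $[0,\sigma^2]$ gives $e^{-\lambda\Delta}\le1-\kappa\lambda\Delta$, so $\ln\mathbb E_ie^{-\lambda\Delta}\le-\kappa\lambda\,\mathbb E_i\Delta$. Lemma 2 with $t=-\lambda$ and $a=0$ gives

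$$\ln\mathbb Ee^{-\lambda Z}\le-\kappa\lambda\,\mathbb EZ\le-\lambda\,\mathbb EZ+\lambda^2\sigma^2\,\mathbb EZ/2.$$

Now (5) follows from (1) with $b=0$. ∎

*Proof of Theorem 1(b).* With probability at least $1-\delta$, the conclusions of Lemmas 3 and 6 hold together with (4) and (5). The two lemmas give $0\le Z<m\hat r$. We solve (5) as a quadratic inequality in $\sqrt{\mathbb EZ}$, and use $\sigma^2\le\min\{\nu_T,1\}$, to get

$$\mathbb EZ<m\hat r+\tau\sigma^2+\sqrt{\tau^2\sigma^4+2\tau\sigma^2m\hat r}\le m\hat d.$$

By (N), $\mathbb EG<m\hat d$. Since $V\le m\nu$, inequality (4) gives $G<m\varepsilon$. Finally, every null pattern satisfies

$$\bar{\mathsf q}_P(\mathcal D)\le G/m+(\mu-\bar\mu)\,\mathsf f_P(\mathcal D)<\varepsilon+\varepsilon_T\mathsf f_P(\mathcal D),$$

so none is reported. ∎

## 5 Conclusions

We derived both FWER guarantees of FSR, with their original thresholds, from one elementary lemma. Its four applications differ only in the function, the scaling factor and a one-variable estimate. The proof also isolates the one step, condition (N), at which unconditional testing needs more than the independence of each null pattern from the target.

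## A Appendix

### A.1 Proofs of Section 4

*Proof of Lemma 3.* Fix $\mathcal D$, and give each of the $cm$ summands in $m\tilde d$ its own weight. The resulting function of the labels $\xi^j_i$ is admissible, and each increment takes values in an interval of length $1/c$. By (H1) and Lemma 2 with $\kappa=1$,

$$\ln\mathbb Ee^{-\lambda m(\tilde d-\mathbb E\tilde d)}\le\frac{\lambda^2m}{8c}.$$

So (1) gives $\mathbb E\tilde d<\hat r$ with probability at least $1-\delta/4$. Raising the probability of a positive label and lowering the centering can only increase the expected supremum. Hence $Z(p)\le m\,\mathbb E\tilde d$ for all $p\in[\check\mu,\hat\mu]$. ∎

*Proof of Lemma 6.* The cases $\mu\in\{0,1\}$ are trivial. Put $\eta=|\bar\mu-\mu|$, $b=\min\{\bar\mu,1/4\}$ and $x=\ln(8/\delta)$. For $y$ between $\mu$ and $\bar\mu$ we have $y(1-y)\le b+\eta$. Thus

$$\mathrm{kl}(\bar\mu,\mu)=\int_\mu^{\bar\mu}\frac{\bar\mu-y}{y(1-y)}\,dy\ge\frac{\eta^2}{2(b+\eta)}.$$

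By (H2), with probability at least $1-\delta/4$ we have $\eta^2\le2(b+\eta)x/m$. This implies $\eta\le\sqrt{2bx/m}+2x/m=\varepsilon_T$. ∎

### A.2 Arbitrary Distributions

Nothing in this section is used in the proof of Theorem 1. We first show that (N) cannot simply be dropped.

**Proposition 8.** *There are a distribution $\gamma$ and a countable language, all of whose patterns are null, with the following property. For fixed $c$ and $\delta$ and any admissible $\nu_T,\nu\le1$, both conclusions of Theorem 1(b) fail with probability tending to $1$ as $m\to\infty$.*

*Proof.* Let $s$ be uniform on $[0,1]$, and let $\ell=1$ exactly when $s\le1/4$. The patterns are the sets $A\cup(5/8,1]$, where $A\subseteq[0,1/4]$ is a finite union of intervals with rational endpoints and total length $1/8$. Each pattern has probability $1/2$, and probability $1/8$ of occurring with $\ell=1$. So each is null.

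Almost surely, the sets $A$ cut out every subset of the sample points in $[0,1/4]$. A maximizing pattern therefore selects exactly those points of $[0,1/4]$ that have a positive label. Since $\varepsilon_T\to0$ and $\check\mu,\hat\mu\to1/4$, the law of large numbers gives, in probability,

$$\frac Gm\to\frac14\cdot\frac34-\frac38\cdot\frac14=\frac3{32},\qquad\tilde d\to\frac14\cdot\frac14\cdot\frac34=\frac3{64}.$$

Thus $\sup_P\bar{\mathsf q}_P(\mathcal D)\to3/32$, while $\varepsilon+\varepsilon_T\to3/64$. ∎

A larger threshold restores the guarantee.

**Proposition 9.** *Theorem 1(b) holds for every $\gamma$, without (N), if both occurrences of $\hat d$ in the formula for $\varepsilon$ in (2) are replaced by $\hat d/\min\{\check\mu,1-\hat\mu\}$. Here $\varepsilon=\infty$ if the denominator is zero.*

*Proof.* Let $\rho=\min\{\mu,1-\mu\}$. On the event of Lemma 6, the denominator is at most $\rho$. By the proof of Theorem 1(b), it suffices to show $\rho\,\mathbb EG\le\mathbb EZ$.

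Let $\gamma'$ be the law of $s$ paired with an independent Bernoulli$(\mu)$ label. Then $\gamma'\ge\rho\gamma$ as measures, so $\gamma'=\rho\gamma+(1-\rho)\gamma''$ for a probability measure $\gamma''$. For null $P$, the function $f_P(s)(y-\mu)$ has mean zero under $\gamma$ and $\gamma'$, and hence under $\gamma''$.

Independently for each $i$, let $(s_i',v_i)$ equal $(s_i,\ell_i)$ with probability $\rho$, and be a fresh draw from $\gamma''$ otherwise. These pairs are i.i.d. from $\gamma'$, and for null $P$,

$$\mathbb E\Bigl[\sum_if_P(s_i')(v_i-\mu)\Bigm|\mathcal D\Bigr]=\rho\sum_if_P(s_i)(\ell_i-\mu).$$

Take the supremum over $\mathcal L^\star$ and then expectations. Jensen's inequality and $\mathcal L^\star\subseteq\mathcal L$ give $\rho\,\mathbb EG\le\mathbb EZ$. ∎
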